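# A Short Proof of the Relative Ergodic Theorem for Gibbs Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chazottes, Floriani and Lima showed that, on a mixing subshift of finite type, the likelihood ratio of an ergodic measure to a Hölder Gibbs measure grows almost surely at a rate equal to their relative entropy. Their theorem is equivalent to the Shannon–McMillan–Breiman theorem, which their proof quotes. We give a short proof that quotes neither this nor any other ergodic theorem, and uses no martingale, maximal inequality or covering argument. It rests on one identity for the power series whose coefficients are the measures of the cylinders containing a point.

**KEY WORDS:** Relative entropy; Gibbs measures; Shannon–McMillan–Breiman theorem; normalized potentials.

## 1. INTRODUCTION

When a dynamical system is observed through a symbolic coding, the data form a long word, and two candidate descriptions of the system can be compared by the probabilities they assign to that word. One expects a wrong candidate to fall behind exponentially fast. Selecting a model from a single orbit depends on making this precise.

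In ref. 1, J.-R. Chazottes, E. Floriani and R. Lima did so for an ergodic source and a Gibbs candidate. Their relative ergodic theorem (the Proposition of their Section 3.2) identifies the exponential rate with the relative entropy, and their general criteria for identifying potentials and grammars are built on it. Their proof combines the Gibbs inequality with the theorems of Birkhoff and of Shannon–McMillan–Breiman (SMB). The difficulty lies in the last of these: for the zero potential on the full shift, the relative ergodic theorem *is* the SMB theorem. The extension to decoupled candidates in ref. 2 also quotes SMB. A real simplification must therefore simplify the proof of SMB itself.

Several such proofs are known. Breiman's argument,⁽³⁾ still the basis of recent work,⁽⁴⁾ uses martingale convergence, a maximal inequality and an ergodic theorem for varying functions. In ref. 5, Y. Derriennic derives SMB from an almost subadditive ergodic theorem. The proof of D. Ornstein and B. Weiss⁽⁶˒⁷⁾ and the recent one of M. Tal⁽⁸⁾ cover a typical orbit by selected words and count the possible outcomes.

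The simplest proof we know, and the closest to ours, is the sandwich argument of P. Algoet and T. Cover.⁽⁹⁾ It has three parts: an upper bound on the information by Markov approximations, a lower bound obtained by conditioning on the infinite past, and an application of the martingale convergence theorem to make the two bounds meet.

In the present work only the first of these parts remains. The other two are replaced by an explicit formula, which turns the *lower* limit of the information into a finite range potential giving an *upper* bound with nearly the same value. The cylinder measures $\mu[\omega_1\cdots\omega_k]$ are taken as coefficients of a power series, and the potential is a normalized partial sum of that series, evaluated beyond the radius of convergence. The same device proves in a few lines the case of Birkhoff's theorem that we need.

This construction, step 2 of Section 3.2, is the new part of the proof; we know of no earlier use of it for this purpose. Step 1 is standard (see refs. 7 and 8), step 3 is the upper bound of ref. 9, and step 4 is the reduction made in ref. 1. Our partial sums play the role of the maxima in Garsia's proof of the maximal ergodic theorem,⁽¹⁰⁾ and normalizing a divergent series to obtain a transformation rule recalls Patterson's construction of conformal measures.⁽¹¹⁾

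Section 2 fixes the notation and proves Birkhoff's theorem for bounded functions. Section 3 proves the relative ergodic theorem. For completeness, Sections 4 and 5 treat the identification criteria of ref. 1 by standard arguments, without quoting the variational principle. The finite range statement needs two qualifications, which are explained in Section 5. We conclude in Section 6.

## 2. MEMORANDUM

### 2.1. Shifts and Grammars

Let $A=\{1,\dots,N\}$, let $\Omega=A^{\mathbb N}$, and let $\sigma$ be the shift. A *grammar* is a primitive $N\times N$ matrix $G$ of zeros and ones. The subshift $\Omega_G$ consists of the sequences with $G(\omega_k,\omega_{k+1})=1$ for all $k$. We put $S_nf=\sum_{k=0}^{n-1}f\circ\sigma^k$.

All measures are $\sigma$-invariant probability measures on $\Omega$. We write $\mu[w]$ for the measure of the cylinder defined by the word $w$, and

$$\mu_k(\omega)=\mu[\omega_1\cdots\omega_k],\qquad \mu_0=1 .$$

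If $j\omega$ denotes $\omega$ with the symbol $j$ placed in front, invariance reads

$$\sum_{j\in A}\mu_k(j\omega)=\mu_{k-1}(\omega),\qquad k\ge1. \tag{1}$$

### 2.2. Entropy and Relative Entropy

Put

$$I_n=-\log\mu_n,\qquad H_n(\mu)=\int I_n\,d\mu,\qquad D_n(\mu|\nu)=\int\log\frac{\mu_n}{\nu_n}\,d\mu\in[0,\infty].$$

The sequence $H_n$ is subadditive and $0\le H_n\le n\log N$. The entropy and the relative entropy are

$$h(\mu)=\lim_n \frac{H_n(\mu)}n,\qquad h(\mu|\nu)=\limsup_n\frac{D_n(\mu|\nu)}n .$$

### 2.3. Gibbs Measures

Let $\phi:\Omega\to\mathbb R$ be Hölder continuous and let $G$ be a grammar. The Gibbs measure $\nu=\mu_\phi^G$ is the unique invariant measure on $\Omega_G$ for which there are constants $P=P(\phi,G)$ and $C$ such that

$$\bigl|\log\nu_n(\omega)-S_n\phi(\omega)+nP\bigr|\le C\qquad(\omega\in\Omega_G,\ n\ge1). \tag{2}$$

This measure exists and is ergodic.⁽¹²˒¹³⁾ The proof of the main theorem uses nothing about $\nu$ except (2).

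A function has *range $m$* if it depends only on $\omega_1,\dots,\omega_m$. A potential $\psi$ is *normalized* if $\sum_j e^{\psi(j\omega)}=1$ for every $\omega\in\Omega$.

### 2.4. Time Averages

**Lemma 1 (Birkhoff).** *If $\mu$ is ergodic and $f$ is bounded and measurable, then $S_nf/n\to\int f\,d\mu$ almost everywhere.*

**Proof.** The function $\limsup_n S_nf/n$ is invariant, so it equals a constant $c$ almost everywhere. Fix $a<c$. The bounded functions $Y_m=\sum_{k=0}^m e^{S_kf-ka}\ge1$ increase to $\infty$ almost everywhere, and

$$Y_m\le Y_{m+1}=1+e^{f-a}\,Y_m\circ\sigma .$$

By invariance and bounded convergence,

$$0=\int\log\frac{Y_m}{Y_m\circ\sigma}\,d\mu\le\int\log\Bigl(e^{f-a}+\frac1{Y_m\circ\sigma}\Bigr)d\mu\ \longrightarrow\ \int f\,d\mu-a .$$

Hence $c\le\int f\,d\mu$. Apply this to $-f$ as well. ■

## 3. THE RELATIVE ERGODIC THEOREM

### 3.1. An Example and the Statement

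For the uniform Bernoulli measure, the series $\sum_k t^k\mu_k(\omega)=\sum_k(t/N)^k$ has radius of convergence $N=e^{h(\mu)}$. For a general measure, the Cauchy–Hadamard formula gives the radius $\exp(\liminf_k I_k(\omega)/k)$. The series thus detects the lower limit of the information, and the proof consists in reading an upper bound off its divergence.

**Theorem.** *Let $G$ be a grammar, $\phi$ a Hölder continuous potential, $\nu=\mu_\phi^G$, and $\mu$ an ergodic measure on $\Omega_G$. Then, for $\mu$-almost every $\omega$,*

$$\lim_{n\to\infty}\frac1n\log\frac{\mu[\omega_1\cdots\omega_n]}{\nu[\omega_1\cdots\omega_n]}=h(\mu|\nu)=P(\phi,G)-\int\phi\,d\mu-h(\mu).$$

*Moreover $D_n(\mu|\nu)/n$ converges to the same value.*

### 3.2. Proof

There are four steps. Integrals and "almost everywhere" refer to $\mu$.

**1. The lower limit is constant.** Let $u=\liminf_n I_n/n$. By (1), $\mu_{n+1}\le\mu_n\circ\sigma$, so $u\circ\sigma\le u$. Each set $\{u>c\}$ therefore contains its preimage, which has the same measure. By ergodicity this measure is $0$ or $1$. So $u$ is almost everywhere a constant, which we again call $u$, and Fatou's lemma gives

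$$u\le h(\mu)<\infty. \tag{3}$$

**2. A potential built from the lower limit.** Fix $t>e^u$ and put

$$Z_m=\sum_{k=0}^m t^k\mu_k\ \ge1 .$$

Almost everywhere $t^k\mu_k\ge1$ for infinitely many $k$, so $Z_m\uparrow\infty$. By (1), for $m\ge1$ and every $\omega\in\Omega$,

$$\sum_{j\in A}Z_m(j\omega)=N+t\,Z_{m-1}(\omega). \tag{4}$$

Hence

$$\psi_m=\log\frac{Z_m}{N+t\,Z_{m-1}\circ\sigma}$$

is a normalized potential of range $m$. By invariance, the inequality $Z_{m-1}\le Z_m$, and bounded convergence as $m\to\infty$,

$$-\int\psi_m\,d\mu=\int\log\frac{N+tZ_{m-1}}{Z_m}\,d\mu\le\int\log\Bigl(t+\frac N{Z_m}\Bigr)d\mu\ \longrightarrow\ \log t. \tag{5}$$

**3. A normalized potential bounds the upper limit.** Fix $m$. The function $e^{S_n\psi_m}$ depends on the first $n+m-1$ symbols. Summing it over $\omega_1$, then $\omega_2$, and so on up to $\omega_n$ gives $1$. Its sum over all words of length $n+m-1$ is therefore $N^{m-1}$, and

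$$R_n=\frac{e^{S_n\psi_m}}{\mu_{n+m-1}}\qquad\text{satisfies}\qquad\int R_n\,d\mu\le N^{m-1}.$$

Thus $\sum_n R_n/n^2$ is integrable, and almost everywhere $R_n\le n^2$ for large $n$. Also $\int\log R_n\,d\mu\le(m-1)\log N$, by Jensen's inequality. Since $\log R_n=I_{n+m-1}+S_n\psi_m$, these two bounds and Lemma 1 give

$$\limsup_n\frac{I_n}n\le-\int\psi_m\,d\mu\quad\text{a.e.},\qquad\qquad h(\mu)\le-\int\psi_m\,d\mu .$$

Let $m\to\infty$, using (5), and then let $t\downarrow e^u$ along a sequence. We obtain $\limsup_n I_n/n\le u$ almost everywhere, and $h(\mu)\le u$. By (3) and the definition of $u$,

$$I_n/n\longrightarrow h(\mu)\quad\text{a.e.} \tag{6}$$

**4. The Gibbs inequality.** By (2), on $\Omega_G$,

$$\log(\mu_n/\nu_n)=nP-S_n\phi-I_n+\varepsilon_n,\qquad|\varepsilon_n|\le C .$$

Divide by $n$. Lemma 1 and (6) give the almost sure limit $P-\int\phi\,d\mu-h(\mu)$. Integrating instead shows that $D_n(\mu|\nu)/n$ has the same limit. ■

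**Remark.** The integration in step 4 does not use ergodicity. So for every invariant measure $\lambda$ on $\Omega_G$,

$$h(\lambda|\mu_\phi^G)=P(\phi,G)-\int\phi\,d\lambda-h(\lambda). \tag{7}$$

### 3.3. Positivity of the Rate

In ref. 1 the next lemma is obtained from the variational principle. Here is a direct proof of a classical kind (compare ref. 14, Chapter 15).

**Lemma 2.** *Let $\nu=\mu_\phi^G$ and let $\lambda$ be an invariant measure on $\Omega_G$. Then $h(\lambda|\nu)=0$ if and only if $\lambda=\nu$.*

**Proof.** Clearly $h(\nu|\nu)=0$. Conversely, suppose $h(\lambda|\nu)=0$ and write $D_n=D_n(\lambda|\nu)$. By (2), $\nu_{n+k}\le e^{3C}\nu_n\cdot\nu_k\circ\sigma^n$ on $\Omega_G$. With the subadditivity of $H_n(\lambda)$ this gives $D_{n+k}\ge D_n+D_k-3C$. Hence $D_{kn}\ge k(D_n-3C)$, and letting $k\to\infty$ shows that $D_n\le3C$ for every $n$.

Let $E$ be a union of cylinders of length $n$. The log-sum inequality, applied on $E$ and on its complement, gives

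$$\lambda(E)\log\frac1{\nu(E)}\le D_n+\log2\le3C+\log 2. \tag{8}$$

Fix a word $w$ and $\varepsilon>0$, and let $E_n=\{|S_n1_{[w]}/n-\nu[w]|>\varepsilon\}$, a finite union of cylinders. Since $\nu$ is ergodic, $\nu(E_n)\to0$, so $\lambda(E_n)\to0$ by (8). Integrating $S_n1_{[w]}/n$ against $\lambda$ gives $|\lambda[w]-\nu[w]|\le\varepsilon+\lambda(E_n)$. Hence $\lambda[w]=\nu[w]$. ■

## 4. IDENTIFICATION OF POTENTIALS AND GRAMMARS

The cyclic empirical measure $T_n^\omega$ is the uniform measure on the periodic orbit obtained by repeating $\omega_1\cdots\omega_nb$. Here $b$ is a possibly empty closing word whose length is bounded independently of $n$. This measure has zero entropy. If $\mu$ is ergodic, Lemma 1 shows that for $\mu$-almost every $\omega$ we have $T_n^\omega[w]\to\mu[w]$ for all words $w$, that is, $T_n^\omega\to\mu$ weakly.

In this section $\omega\in\Omega_G$, and $b$ is chosen so that the periodic orbit lies in $\Omega_G$. Primitivity makes this possible.

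**Proposition 1.** *Let $\mu=\mu_\phi^G$ and $\nu=\mu_\psi^{G'}$ be distinct Gibbs measures. For $\mu$-almost every $\omega$ and all sufficiently large $n$,*

$$\mu_n(\omega)>\nu_n(\omega)\qquad\text{and}\qquad h(T_n^\omega|\mu)<h(T_n^\omega|\nu).$$

**Proof.** Suppose first that $G'$ forbids a pair of symbols allowed by $G$. This pair has positive $\mu$-measure, so it occurs in almost every $\omega$. For large $n$ we then have $\nu_n(\omega)=0$ and $h(T_n^\omega|\nu)=\infty$, whereas $\mu_n(\omega)>0$ and $h(T_n^\omega|\mu)<\infty$.

Otherwise $\Omega_G\subset\Omega_{G'}$, and $h(\mu|\nu)>0$ by Lemma 2. The first inequality follows from the Theorem. For the second, (7) gives

$$h(T_n^\omega|\nu)-h(T_n^\omega|\mu)=P(\psi,G')-P(\phi,G)-\int(\psi-\phi)\,dT_n^\omega .$$

The right side tends to $h(\mu|\nu)-h(\mu|\mu)>0$, by (7) again. ■

**Remark.** Taking $G'=G$ gives the maximum likelihood and minimum relative entropy criteria for potentials in Section 4 of ref. 1. Now take $\psi=\phi$. Distinct grammars give measures with distinct supports, and there are finitely many grammars, so both criteria eventually select $G$ alone. These are the theorems of Section 5 of ref. 1; the likelihood version is due to P. Collet, A. Galves and A. Lopes.⁽¹⁵⁾

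## 5. FINITE-RANGE POTENTIALS

The argument of this section is the usual one for the estimation of Markov chains.⁽¹⁶⁾

Fix $r\ge1$. A *model of range $r$* is a pair $(p,\rho)$. Here $p:A^r\to[0,1]$ satisfies $\sum_jp(jK)=1$ for every $K\in A^{r-1}$, and $\rho$ is an invariant measure with

$$\rho_n(\omega)=\rho[\omega_{n-r+2}\cdots\omega_n]\prod_{k=1}^{n-r+1}p(\omega_k\cdots\omega_{k+r-1}),\qquad n\ge r. \tag{9}$$

The models form a compact set, so the likelihood $\rho_n(\omega)$ attains its maximum on it.

For an invariant measure $\lambda$, put $p^\lambda(jK)=\lambda[jK]/\lambda[K]$ if $\lambda[K]>0$, and $p^\lambda(jK)=1/N$ otherwise. Let $\lambda^{(r)}$ be the Markov measure defined by (9) from $p^\lambda$ and the weights $\lambda[K]$. It agrees with $\lambda$ on cylinders of length $r$. Finally, put

$$L_\lambda(p)=\sum_{w\in A^r,\ \lambda[w]>0}\lambda[w]\log p(w).$$

By strict concavity of the logarithm, $p$ maximizes $L_\lambda$ exactly when $p(jK)=p^\lambda(jK)$ for all $j$ and all $K$ with $\lambda[K]>0$. Integrating the logarithm of (9) gives

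$$h(\lambda|\rho)\ge-h(\lambda)-L_\lambda(p),\qquad\text{with equality if }(p,\rho)=(p^\lambda,\lambda^{(r)}). \tag{10}$$

**Proposition 2.** *Let $\mu$ be ergodic. For $\mu$-almost every $\omega$ the following holds. If $p_n$ belongs, for each $n$, to a model of range $r$ maximizing $\rho_n(\omega)$, or for each $n$ to one minimizing $h(T_n^\omega|\rho)$, then*

$$p_n(jK)\longrightarrow p^\mu(jK)\qquad\text{whenever }\mu[K]>0 .$$

*These limits are the transition probabilities of $\mu^{(r)}$. If $\mu=\mu_\phi^G$ with $\phi$ of range $r$, and either $r\ge2$ or $\Omega_G=\Omega$, then $\mu^{(r)}=\mu$.*

**Proof.** Write $T=T_n^\omega$. By (10), the relative entropy is minimized by $(p^T,T^{(r)})$, and every minimizer has $p(jK)=T[jK]/T[K]$ whenever $T[K]>0$. Since $T_n^\omega\to\mu$, this settles the second criterion.

For the first, let $f_n(w)$ be the frequency of $w$ among the $n-r+1$ blocks of length $r$ in $\omega_1\cdots\omega_n$. Almost surely only words with $\mu[w]>0$ occur, and $f_n(w)\to\mu[w]$. Comparing a maximizer with $(p^\mu,\mu^{(r)})$ in (9) gives

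$$\sum_{\mu[w]>0}f_n(w)\log p_n(w)\ \ge\ \frac{\log\mu^{(r)}_n(\omega)}{n-r+1}\ \longrightarrow\ L_\mu(p^\mu).$$

Every limit point of $(p_n)$ therefore maximizes $L_\mu$, which proves the convergence.

For the last assertion, the equality case of (10), applied to $\lambda=\mu^{(r)}$ and to $\lambda=\mu$, gives

$$h(\mu^{(r)})=-L_\mu(p^\mu)=h(\mu)+h(\mu|\mu^{(r)})\ge h(\mu).$$

Under the stated hypotheses, $\mu^{(r)}$ is carried by $\Omega_G$ and gives $\phi$ the same integral as $\mu$ does. By (7), $h(\mu^{(r)}|\mu)\le h(\mu|\mu)=0$, and Lemma 2 applies. ■

**Remark.** Section 6 of ref. 1 states these conclusions without our two qualifications, but both are needed. Transition probabilities at words $K$ with $\mu[K]=0$ are not determined by the criteria; for a Gibbs measure there are no such words if $r\le2$ or $\Omega_G=\Omega$. A model of range $1$ is a Bernoulli measure, so it cannot reproduce a nontrivial grammar. Neither point affects the Theorem.

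## 6. CONCLUSIONS AND PERSPECTIVES

The relative ergodic theorem follows from the Gibbs inequality, the identity (4), Jensen's inequality and the convergence theorems of integration. The proof never conditions on infinitely many symbols and never cuts an orbit into blocks. Steps 1–3 of Section 3.2, with Lemma 1, are also a complete proof of the Shannon–McMillan–Breiman theorem for ergodic measures on a finite alphabet.

The identity (4) relies on adding one symbol at a time to the front of a word. We do not know whether it has a useful counterpart for Gibbs measures on higher dimensional lattices.

## REFERENCES

1. J.-R. Chazottes, E. Floriani, and R. Lima, Relative entropy and identification of Gibbs measures in dynamical systems, *J. Stat. Phys.* **90**:697–725 (1998).
2. R. Raquépas, A gapped generalization of Kingman's subadditive ergodic theorem, arXiv:2211.13134 (2022).
3. L. Breiman, The individual ergodic theorem of information theory, *Ann. Math. Statist.* **28**:809–811 (1957); correction, **31**:809–810 (1960).
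4. R. Grondin, Stability of the Shannon–McMillan–Breiman theorem under sublinear parsings, arXiv:2604.13467 (2026).
5. Y. Derriennic, Un théorème ergodique presque sous-additif, *Ann. Probab.* **11**:669–677 (1983).
6. D. Ornstein and B. Weiss, The Shannon–McMillan–Breiman theorem for a class of amenable groups, *Israel J. Math.* **44**:53–60 (1983).
7. P. C. Shields, *The Ergodic Theory of Discrete Sample Paths* (American Mathematical Society, 1996).
8. M. Tal, Parsings of stationary processes, stopping times and the fundamental pointwise convergence theorems of ergodic theory, arXiv:2501.02615 (2025).
9. P. H. Algoet and T. M. Cover, A sandwich proof of the Shannon–McMillan–Breiman theorem, *Ann. Probab.* **16**:899–909 (1988).
10. A. M. Garsia, A simple proof of E. Hopf's maximal ergodic theorem, *J. Math. Mech.* **14**:381–382 (1965).
11. S. J. Patterson, The limit set of a Fuchsian group, *Acta Math.* **136**:241–273 (1976).
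12. R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics 470 (Springer, 1975).
13. W. Parry and M. Pollicott, Zeta functions and the periodic orbit structure of hyperbolic dynamics, *Astérisque* **187–188** (1990).
14. H.-O. Georgii, *Gibbs Measures and Phase Transitions* (de Gruyter, 1988).
15. P. Collet, A. Galves, and A. Lopes, Maximum likelihood and minimum entropy identification of grammars, *Random and Computational Dynamics* **3**:241–250 (1995).
16. P. Billingsley, *Statistical Inference for Markov Processes* (University of Chicago Press, 1961).
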